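# RankLasso without a sample size condition: normal and strongly log-concave predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** RankLasso is the Lasso applied to the centred ranks of the response in the single index model. Rejchel and Bogdan bounded its $l_q$-error when the sample size $n$ is at least of order $p_0^2\log p$, where $p_0$ of the $p$ predictors are relevant. Sup-norm bounds for the Lasso in the Gaussian linear model are known when $n$ is at least of order $p_0\log(p/p_0)$. We show that no relation between $n$ and $p_0$ is needed. For normal predictors with any correlation matrix, the bound of Rejchel and Bogdan holds for all $n,p,p_0$ and all $q$, with the same estimator and a tuning parameter of the same order. This also holds for strongly log-concave predictors if the tuning parameter is multiplied by the square root of the largest eigenvalue of the correlation matrix. The reason is that the gradient of the empirical risk concentrates at the RankLasso solution as it does at a fixed point. Consequently, thresholded RankLasso finds all strong predictors and makes no false discoveries even when $p_0\gg n$.

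List of keywords: Lasso, ranks, single index model, sup-norm error, log-concave distribution, Stein kernel, Kac–Rice formula

## 1 Introduction

In large data sets a few strong effects are often accompanied by very many weak ones. It is therefore important to know whether a selection method still works when the relevant predictors are numerous. We study this question in the single index model
$$Y_i=g(\beta'X_i,\varepsilon_i),\qquad i=1,\dots,n,$$
where $X_i\in\mathbb R^p$ and both the link $g$ and the distribution of the noise are unknown. Let $T=\{j:\beta_j\ne0\}$ and $p_0=|T|$. With the ranks $R_i=\sum_k\mathbb I(Y_k\le Y_i)$ and $y_i=R_i/n-1/2$, the RankLasso estimator is
$$\hat\theta=\arg\min_\theta\ Q(\theta)+\lambda|\theta|_1,\qquad Q(\theta)=\frac1{2n}\sum_{i=1}^n(y_i-\theta'X_i)^2 .$$
It estimates the minimizer $\theta^0$ of $\mathbb EQ$, which under standard conditions has the same signs as $\beta$.

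The procedure goes back to [26, 23]. The main theorem of Rejchel and Bogdan [18, Theorem 2] concerns subgaussian predictors and $\lambda$ at least of order $\sqrt{\log(p/a)/n}$. It states that, with probability $1-O(a)$,
$$|\hat\theta-\theta^0|_q\le\frac{4\xi p_0^{1/q}\lambda}{(\xi+1)F_q(\xi)}\qquad\text{if}\qquad n\gtrsim\frac{p_0^2(1+\xi)^2\log(p/a)}{F_q^2(\xi)}.\tag{1}$$
Here $F_q(\xi)$ is the population cone invertibility factor. The case $q=\infty$ is the one that gives model selection.

For the Euclidean norm, nearly linear sample size conditions are classical; see [17] for the single index model. The sup-norm is harder, and the arguments of [11, 24] lead to quadratic conditions for random designs.

The closest result to ours is due to Bellec and Zhang [4, Section 5]. They bound the sup-norm error of the Lasso in the linear model with normal design and noise, assuming a sparse Riesz condition and that $p_0\log(p/p_0)/n$ is small. Neykov, Liu and Cai [14] recover the support in single index models from order $p_0\log p$ observations, under a normal design and the irrepresentable condition. Chen, Li, Tian and Zhu [8] obtain sup-norm bounds at that sample size for a multi-stage estimator in the linear model with i.i.d. design entries. All these results restrict $p_0$ in terms of $n$.

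Related work allowing dense signals answers other questions. Lecué and Shang [10] determine the prediction error for normal designs with diagonal covariance. Bellec [3] describes the distribution of estimators with strongly convex penalties for normal designs with $p/n$ bounded.

In this paper we remove the condition on $n$ in (1) altogether. We do so for every normal design, without any assumption on its eigenvalues, and also for strongly log-concave designs. The estimator is unchanged and the sample is not split.

Section 2 contains the assumptions, the results and a road map to the proofs. The proofs are given in the appendix.

## 2 Estimation and selection properties of RankLasso

### 2.1 Assumptions and notation

Throughout, $n,p\ge2$ and $\beta\ne0$. The first assumption is the basic one of [18].

**Assumption 1.** The pairs $(X_i,\varepsilon_i)$ are i.i.d., and $X_1$ has a density and is independent of $\varepsilon_1$. The predictors are centred, and $H=\mathbb EX_1X_1'$ is positive definite with unit diagonal.

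**Assumption 2.** For some $\tau\ge1$, the density of $X_1$ multiplied by $\exp\{x'H^{-1}x/(2\tau^2)\}$ is log-concave.

Assumption 2 holds with $\tau=1$ for normal vectors. It holds for independent standardized coordinates with densities $e^{-U_j}$ such that $U_j''\ge\tau^{-2}$, and it is preserved by invertible linear maps. It requires neither symmetry nor independence.

The next assumption serves only to relate $\theta^0$ to $\beta$.

**Assumption 3.** The distribution function $F$ of $Y_1$ is strictly increasing, and so is $g$ in its first argument. In addition, either $\mathbb E(X_1\mid\beta'X_1)$ is linear in $\beta'X_1$, or the coordinates of $X_1$ are independent.

We use the following notation:

- $X$ is the $n\times p$ matrix with rows $X_i'$, and $y=(y_1,\dots,y_n)'$;
- $|\cdot|$ is the Euclidean norm;
- for matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm and $\|\cdot\|_\infty$ the largest $l_1$-norm of a row;
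- $\phi=\|H\|\ge1$, and $\hat s$ is the number of nonzero coordinates of $\hat\theta$;
- for $\xi>1$ and $q\in[1,\infty]$, the cone invertibility factor [24] is
$$F_q(\xi)=\inf\Big\{\frac{p_0^{1/q}|H\theta|_\infty}{|\theta|_q}:\ \theta\ne0,\ |\theta_{T^c}|_1\le\xi|\theta_T|_1\Big\}.$$

### 2.2 Identifying the support of $\beta$

We have $\theta^0=H^{-1}\mathbb E(y_1X_1)$, and the gradient of $\mathbb EQ$ at $\theta$ is $H(\theta-\theta^0)$.

**Proposition 1.** Under Assumptions 1 and 3, $\operatorname{sign}\theta^0=\operatorname{sign}\beta$.

The case of a linear conditional expectation, which includes normal predictors, is [18, Theorem 1]. The case of independent coordinates is elementary.

### 2.3 High-dimensional scenario

#### 2.3.1 Estimation error of RankLasso

Our main result is the following.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold. There is a constant $K$, depending only on $\tau$, with the following property. Let $a\in(0,1)$ and
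$$\lambda\ge\lambda_0:=K\sqrt{\frac{\phi\log(2p/a)}n}.\tag{2}$$
Then with probability at least $1-a$ all of the following statements hold.

(a) $|\nabla Q(\hat\theta)-H(\hat\theta-\theta^0)|_\infty\le\lambda_0$.

(b) $|H(\hat\theta-\theta^0)|_\infty\le\lambda+\lambda_0$, and hence $|\hat\theta-\theta^0|_\infty\le\|H^{-1}\|_\infty(\lambda+\lambda_0)$. If $\hat\theta\ne0$, then also $|H(\hat\theta-\theta^0)|_\infty\ge\lambda-\lambda_0$.

(c) If Assumption 3 holds, $\xi>1$ and $\lambda\ge\frac{\xi+1}{\xi-1}\lambda_0$, then for all $q\in[1,\infty]$
$$|\hat\theta-\theta^0|_q\le\frac{p_0^{1/q}(\lambda+\lambda_0)}{F_q(\xi)}\le\frac{2\xi p_0^{1/q}\lambda}{(\xi+1)F_q(\xi)}.$$

If $X_1\sim N(0,H)$, then $\phi$ can be replaced by $1$ in (2), and $K$ is universal.

For normal predictors, part (c) is the bound in (1), divided by two and with no condition on $n$. Parts (a) and (b) require neither sparsity, nor monotonicity of the link, nor linearity of the conditional expectation. By (b), the error is also determined from below: when $H=I$ and $\hat\theta\neq0$, the sup-norm error lies within $\lambda_0$ of $\lambda$.

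The proof of (1) compares $F_q(\xi)$ with its sample version. That route cannot give Theorem 1, because the sample version is zero when $p_0>n$.

As an example, take the equi-correlated normal design used in the simulations of [18], with $H_{jk}=\varrho\in[0,1)$ for $j\ne k$. For $\varrho>0$ its largest eigenvalue grows linearly in $p$. Since
$$H^{-1}=\frac1{1-\varrho}\Big(I-\frac{\varrho}{1-\varrho+p\varrho}\mathbf 1\mathbf 1'\Big),$$
we have $\|H^{-1}\|_\infty\le2/(1-\varrho)$. The choice $\lambda=\lambda_0$ therefore gives
$$|\hat\theta-\theta^0|_\infty\le\frac{4K}{1-\varrho}\sqrt{\frac{\log(2p/a)}n}.$$
Thus RankLasso is consistent in the sup-norm whenever $\log p=o(n)$, even if $p_0=p$.

For non-normal predictors, $\phi$ is used only to bound $\hat s$. The next theorem replaces it by a condition that can be checked from the data, and it allows any tuning parameter.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold. There are constants $K_1,K_2$, depending only on $\tau$, such that for every $\lambda>0$ and $a\in(0,1)$ the following holds with probability at least $1-a$. If $\hat s\le n/(K_1\log(2p/a))$, then
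$$\Big|\nabla Q(\hat\theta)-\Big(1-\frac{\hat s}n\Big)H(\hat\theta-\theta^0)\Big|_\infty\le K_2\sqrt{\frac{\log(2p/a)}n}.$$

The factor $1-\hat s/n$ is the degrees-of-freedom adjustment known for normal designs from [9, 4].

Assumption 2 is stronger than the subgaussianity assumed in [18]. We do not claim that the condition in (1) can be removed for all subgaussian predictors.

#### 2.3.2 Model selection

Thresholded RankLasso selects the set $\hat T^{th}=\{j:|\hat\theta_j|\ge\delta\}$.

**Corollary 1.** Suppose that Assumptions 1–3 hold and $\lambda\ge\lambda_0$. Let $\delta>\|H^{-1}\|_\infty(\lambda+\lambda_0)$, or let $\delta>(\lambda+\lambda_0)/F_\infty(\xi)$ with $\lambda$ and $\xi$ as in Theorem 1(c). Then with probability at least $1-a$
$$\{j:|\theta^0_j|\ge2\delta\}\subset\hat T^{th}\subset T .$$
In particular, $\hat T^{th}=T$ if $\min_{j\in T}|\theta_j^0|\ge2\delta$.

The number of weak relevant predictors plays no role here. Exact recovery still requires a strong enough signal. Suppose that $\min_{j\in T}|\theta_j^0|$ is of order $p_0^{-1/2}$ and that the design constants are bounded. Then order $p_0\log p$ observations suffice, against $p_0^2\log p$ in [18]. This is the order of the lower bound in [13].

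More generally, put $\Delta=\nabla Q(\hat\theta)-H(\hat\theta-\theta^0)$. By the optimality conditions, $\hat\theta$ is the unique minimizer of
$$\tfrac12(\theta-\theta^0)'H(\theta-\theta^0)+\Delta'\theta+\lambda|\theta|_1,\tag{3}$$
and Theorem 1(a) says that $|\Delta|_\infty\le\lambda_0$. Hence every deterministic statement about the Lasso with Gram matrix $H$ and noise level $\lambda_0$ applies to RankLasso. Here is one instance.

**Corollary 2.** Suppose that Assumptions 1–3 hold, that $\|H_{T^cT}H_{TT}^{-1}\|_\infty\le1-\eta$ for some $\eta\in(0,1]$, and that $\lambda\ge2\lambda_0/\eta$. Then $\hat\theta_{T^c}=0$ with probability at least $1-a$.

### 2.4 Road map to the proofs

We condition on the indices $\beta'X_i$ and on the noise variables. This fixes the ranks and leaves the rows of $X$ independent.

To prove Theorem 2 we differentiate the estimator with respect to the design and integrate by parts, as is done for normal designs in [3, 4]. In the non-normal case this produces Stein kernels, constructed as in [7], weighted by leverages. Lemma 3 bounds the error of integration by parts exponentially. Its proof combines the Gaussian change of variables formula [20] with the Maurey–Pisier interpolation [16]. Lemma 4 shows that the leverages are nearly constant, uniformly over all small supports.

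For a normal design with arbitrary $H$ we have no bound on $\hat s$ that would allow a union bound over supports. We use the Kac–Rice method [2] instead, and show that the joint density of the estimator and its subgradient is dominated by a polynomial number of Gaussian densities. The pair of estimator and subgradient was studied for fixed designs in [25]. The Kac–Rice method was applied to empirical risk minimizers with $p$ proportional to $n$ in [1]. A different comparison of the Lasso with a Gaussian sequence model is given in [6].

# APPENDIX

## A Result from Subsection 2.2

*Proof of Proposition 1.* Only the case of independent coordinates needs a proof. Then $H=I$ and $\theta^0_j=\frac{n-1}n\mathbb E[F(Y_1)X_{1j}]$. Given $\varepsilon_1$ and the other coordinates, $F(Y_1)=f(X_{1j})$, where $f$ is strictly increasing, constant or strictly decreasing according to the sign of $\beta_j$. So $\mathbb E[X_{1j}f(X_{1j})]=\mathbb E[X_{1j}(f(X_{1j})-f(0))]$ has the sign of $\beta_j$. ∎

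## B Auxiliary results

Put $L=\log(2p/a)\ge1$ and $\omega=\sqrt{L/n}$. The constants $C$, and those in $O(\cdot)$, depend only on $\tau$ and may change from line to line. "With high probability" means with probability at least $1-Ca$. It suffices to prove the theorems in this form, since replacing $a$ by $a/C$ changes $L$ by a bounded factor.

**Standardization.** Choose an orthogonal matrix $O$ such that the first coordinate $u_i$ of $Z_i=OH^{-1/2}X_i$ is proportional to $\beta'X_i$. Then $X=ZJ$, where $J=OH^{1/2}$ has unit columns $w_1,\dots,w_p$. Let $\mathcal G$ be the $\sigma$-field generated by all $(u_i,\varepsilon_i)$. The vector $y$ is $\mathcal G$-measurable. Define
$$m_i=\mathbb E(Z_i\mid u_i),\qquad\Sigma_i=\operatorname{Cov}(Z_i\mid u_i),\qquad b^0=J\theta^0=\mathbb E(y_1Z_1).$$
Since $\mathbb EZ_1Z_1'=I$ and $|y_1|\le1/2$, we have $|b^0|\le1/2$.

The matrix $X$ has a density. Hence, almost surely, for every response vector the Lasso solution is unique and its active columns are linearly independent [19]. At the solution write $b=J\hat\theta$, $r=y-Zb$ and $z=Z'r$. The optimality conditions are
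$$|w_j'z|\le n\lambda\ \text{ for all }j,\qquad w_j'z=n\lambda\operatorname{sign}\hat\theta_j\ \text{ if }\hat\theta_j\ne0.\tag{4}$$
Any two pairs $(b,z)$ and $(\tilde b,\tilde z)$ satisfying such conditions obey $(z-\tilde z)'(b-\tilde b)\ge0$, by monotonicity of the subdifferential. From (4) and $y=r+Zb$ we also get
$$r'Zb=n\lambda|\hat\theta|_1\ge0,\qquad|r|\le\sqrt n/2,\qquad|Zb|\le\sqrt n/2.\tag{5}$$
In this notation
$$\Delta_j=-w_j'(z/n-b^0+b).\tag{6}$$

We use three standard facts.

**(F1)** If a probability density on $\mathbb R^d$ multiplied by $e^{|x|^2/(2\tau^2)}$ is log-concave, then it is the density of a $\tau$-Lipschitz image of a standard normal vector [5]. Consequently, an $\ell$-Lipschitz real function of the matrix $Z$ has variance at most $\tau^2\ell^2$, and it exceeds its mean by $x$ with probability at most $e^{-x^2/(2\tau^2\ell^2)}$.

**(F2)** A Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant (Kirszbraun's theorem). Locally Lipschitz maps are differentiable almost everywhere. If two of them agree on a Borel set, their derivatives agree almost everywhere on it.

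**(F3)** Let $\xi_1,\dots,\xi_n$ be independent random vectors with $\mathbb Ee^{|\xi_i|/C}\le C$. Then $|n^{-1}\sum_i(\xi_i-\mathbb E\xi_i)|\le C(\omega+\omega^2)$ with probability at least $1-2e^{-L}$. The constant does not depend on the dimension [15].

**Lemma 1.** With high probability, for all $w\in\{w_1,\dots,w_p,e_1\}$,
$$w'(Z'y/n-b^0)=O(\omega).$$
If $\omega\le1$, then also $w'(n^{-1}\sum_im_iy_i-b^0)=O(\omega)$ and $w'(Z'Z/n-I)h=O(\omega)$ for $h\in\{b^0,e_1\}$.

*Proof.* Linear functions of $Z_i$ are subgaussian by (F1). So (F3) and a union bound give the last claim, as well as $|Zw|^2\le Cn(1+\omega^2)$. For $\omega>1$ the first claim now follows from the Cauchy–Schwarz inequality.

Let $\omega\le1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_i|y_i-F(Y_i)+1/2|\le\omega$ with high probability. Thus replacing $y_i$ by $F(Y_i)-1/2$ changes $w'Z'y/n$ by $O(\omega)$. The result is an i.i.d. average with mean $\frac n{n-1}w'b^0$, and (F3) applies. The same argument works for $m_i$, because $w'm_i$ is subgaussian by Jensen's inequality and $Y_i$ is $\mathcal G$-measurable. ∎

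**Lemma 2.** $\mathbb E\exp\{|m_1|^2/(8\tau^2)\}\le2\pi$.

*Proof.* Let $\nu$ and $\nu_1$ be the densities of $Z_1$ and $u_1$, and put $m(t)=\mathbb E(Z_1\mid u_1=t)$. For $h,x_0,x_1\in\mathbb R^p$, Assumption 2 gives
$$\sqrt{e^{h'x_0}\nu(x_0)\,e^{-h'x_1}\nu(x_1)}\le\nu\Big(\frac{x_0+x_1}2\Big)e^{\frac12h'(x_0-x_1)-\frac{|x_0-x_1|^2}{8\tau^2}}\le\nu\Big(\frac{x_0+x_1}2\Big)e^{\tau^2|h|^2/2}.$$
Fix the first coordinates $t_0,t_1$ of $x_0,x_1$. Apply the Prékopa–Leindler inequality to the remaining coordinates, and then Jensen's inequality. This yields
$$\sqrt{\nu_1(t_0)\nu_1(t_1)}\;e^{h'(m(t_0)-m(t_1))/2}\le e^{\tau^2|h|^2/2}\sup\nu_1 .$$
A log-concave density on the line with unit variance is bounded by one [12, Lemma 5.5]. Take $h=(m(t_0)-m(t_1))/(2\tau^2)$ and integrate. We obtain
$$\mathbb E\,e^{|m_1-m_2|^2/(8\tau^2)}\le\Big(\int\sqrt{\nu_1}\Big)^2\le\int(1+t^2)\nu_1(t)\,dt\int\frac{dt}{1+t^2}=2\pi .$$
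Since $\mathbb Em_2=0$, Jensen's inequality completes the proof. ∎

Call a map on a set $E\subset\mathbb R^{n\times p}$ *piecewise smooth* if $E$ splits into finitely many Borel pieces, on each of which the map agrees with a smooth map defined on a neighbourhood of the piece. Derivatives refer to these smooth maps. Lipschitz constants refer to the Hilbert–Schmidt norm.

**Lemma 3.** Condition on $\mathcal G$. The rows $Z_i$ can be realized together with random $p\times p$ matrices $\Gamma_i$ so that the pairs $(Z_i,\Gamma_i)$ are independent, $\|\Gamma_i\|\le\tau^2$, $\mathbb E\Gamma_i=\Sigma_i$, and the following holds.

Let $\Phi:E\to\mathbb R^{n\times p}$ be piecewise smooth and $\ell$-Lipschitz, with $\|\Phi\|_{HS}^2+\|D\Phi\|_{HS}^2\le M^2$ on $E$. Let $\Phi_i'$ be its rows, let $\partial_i\Phi_i$ be the Jacobian matrix of $\Phi_i$ with respect to $Z_i$, and put
$$\mathcal S(\Phi)=\sum_{i=1}^n\big[(Z_i-m_i)'\Phi_i(Z)-\operatorname{tr}(\partial_i\Phi_i(Z)\,\Gamma_i)\big].$$
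Then for every $x>0$
$$P\big(Z\in E,\ |\mathcal S(\Phi)|>C(M\sqrt x+\ell x)\big)\le2e^{-x}.$$

*Proof.* Let $N$ be a standard normal vector and $h$ a $\frac12$-Lipschitz vector field. The map $x\mapsto x-h(x)$ is a bi-Lipschitz bijection. A change of variables therefore gives
$$\mathbb E\big[e^{N'h(N)-|h(N)|^2/2}\det(I-Dh(N))\big]=1 .$$
The power series of the logarithm shows that $\log\det(I-Dh)\ge-\operatorname{tr}Dh-\|Dh\|_{HS}^2$. Hence
$$\mathbb E\exp\big\{N'h(N)-\operatorname{tr}Dh(N)-|h(N)|^2-\|Dh(N)\|_{HS}^2\big\}\le1.\tag{7}$$

The conditional density of $Z_i$ on the hyperplane where the first coordinate equals $u_i$ satisfies the hypothesis of (F1). So we may take $Z_i=\Psi_i(G_i)$, with $\tau$-Lipschitz maps $\Psi_i$ and independent standard normal vectors $G_i$. Write $Z=\Psi(G)$. Let $G^*$ be an independent copy of $G$, and put
$$G^\alpha=G\cos\alpha+G^*\sin\alpha,\qquad N^\alpha=G\sin\alpha-G^*\cos\alpha .$$
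These are independent standard normal vectors, and $G=G^\alpha\cos\alpha+N^\alpha\sin\alpha$. Define
$$\Gamma_i=D\Psi_i(G_i)\int_0^{\pi/2}\mathbb E[D\Psi_i(G_i^\alpha)'\mid G_i]\,\sin\alpha\,d\alpha .$$
Clearly $\|\Gamma_i\|\le\tau^2$. The equality $\mathbb E\Gamma_i=\Sigma_i$ is the usual Gaussian covariance identity.

Extend $\Phi$ by (F2), and let $|t|\le1/(\pi\tau^2\ell)$. Conditionally on $G^\alpha$, apply (7) to $N^\alpha$ and
$$h(x)=\tfrac\pi2\,t\,D\Psi(G^\alpha)'\,(\Phi\circ\Psi)(G^\alpha\cos\alpha+x\sin\alpha).$$
By (F2), $D(\Phi\circ\Psi)(G)=D\Phi(Z)D\Psi(G)$ almost surely on $\{Z\in E\}$. On this event the two quadratic terms in (7) add up to at most $3t^2\tau^4M^2$.

Now average the other two terms over $G^*$ and over $\alpha$ uniform on $[0,\pi/2]$. Since
$$\int_0^{\pi/2}D\Psi(G^\alpha)N^\alpha\,d\alpha=\Psi(G)-\Psi(G^*),$$
the average equals $t\mathcal S(\Phi)$ on $\{Z\in E\}$. Jensen's inequality, applied conditionally on $G$, gives
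$$\mathbb E\big[\mathbb I(Z\in E)\,e^{t\mathcal S(\Phi)}\big]\le e^{3t^2\tau^4M^2}.$$
The claim follows from Markov's inequality with $t=\pm\min\{\sqrt x/M,\ 1/(\pi\tau^2\ell)\}$. ∎

For $S\subset\{1,\dots,p\}$ let $V_S$ be the span of $w_j$, $j\in S$. When $Z$ is injective on $V_S$, put
$$A^S=J_S(J_S'Z'ZJ_S)^{-1}J_S',\qquad P^S=ZA^SZ',$$
with $A^\emptyset=0$. Thus $P^S$ is the projection on the span of the columns of $X_S$.

**Lemma 4.** There is $c_0\in(0,1/4]$, depending only on $\tau$, such that for $k_0=\lfloor c_0n/L\rfloor$ the following hold with high probability:
$$\tfrac12\sqrt n\,|h|\le|Zh|\le2\sqrt n\,|h|\qquad\text{for all }h\in V_S,\ |S|\le2k_0,\tag{8}$$
$$\sum_{i=1}^n\big(P^S_{ii}-|S|/n\big)^2\le C\qquad\text{for all }|S|\le k_0.\tag{9}$$
Moreover, on the set $E_0$ of matrices satisfying (8), the map $Z\mapsto ZA^S$ is $(8/n)$-Lipschitz for $|S|\le k_0$.

*Proof.* We may assume $k_0\ge1$, so that $L\le c_0n$. There are at most $e^{2c_0n}$ sets with $|S|\le2k_0$. If $c_0$ is small, (8) fails for a given set with probability at most $2e^{-c_1n}$, where $c_1$ depends only on $\tau$ [21, Theorem 4.6.1]. Taking $c_0\le c_1/3$ proves (8).

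Let $U,\tilde U$ be the restrictions of $Z,\tilde Z\in E_0$ to $V_S$. Their pseudoinverses satisfy
$$\tilde U^+-U^+=-\tilde U^+(\tilde U-U)U^++(\tilde U'\tilde U)^{-1}(\tilde U-U)'(I-UU^+).$$
By (8), $ZA^S$ is therefore $(8/n)$-Lipschitz, and $P^S=UU^+$ is $(18/\sqrt n)$-Lipschitz.

Extend the map $Z\mapsto(P^S_{ii})_{i\le n}$ from $E_0$ to a map $\chi$ on all matrices, with the same Lipschitz constant. Replace $\chi(Z)$ by the average of $\Pi'\chi(\Pi Z)$ over all permutation matrices $\Pi$. This is still such an extension, and now all coordinates of $\mathbb E\chi$ are equal.

By (F1), each coordinate of $\chi$ has variance at most $C/n$, so $\mathbb E|\chi-\mathbb E\chi|\le C$. By (F1) again, $|\chi-\mathbb E\chi|\le C$ with probability at least $1-e^{-n}$. On $E_0$ the constant vector closest to $\chi$ has entries $\operatorname{tr}P^S/n=|S|/n$. A union bound over $S$ gives (9). ∎

## C Results from Subsection 2.3: strongly log-concave predictors

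*Proof of Theorem 2.* We prove the inequality on the event $\hat s\le k_0$. If $k_0=0$, then $\hat\theta=0$ on this event, and Lemma 1 gives the claim. So let $k_0\ge1$, which implies $\omega\le1$.

By Lemmas 1 and 2, (F3) and the bound $\|\Sigma_i\|\le\tau^2$, the following $\mathcal G$-measurable statements hold with high probability for all $w\in\{w_1,\dots,w_p\}$:
$$\sum_i|m_i|^2\le Cn,\qquad\max_i|m_i|^2\le C\log(2n/a),\tag{10}$$
$$\Big|\frac1n\sum_i(m_im_i'+\Sigma_i)w-w\Big|\le C\omega,\qquad\frac1n\sum_iw'm_iy_i=w'b^0+O(\omega).\tag{11}$$
We condition on a value of $\mathcal G$ for which they hold, and use the realization from Lemma 3. We shall show that (8), (9) and $\hat s\le k_0$ imply the claim outside an event of conditional probability at most $Ca$.

*Step 1: regularity of the solution.* Let $E$ be the set of $Z\in E_0$ for which the Lasso with the fixed response $y$ has a solution with at most $k_0$ nonzero coordinates. On $E$ we have $|b|\le1$, by (5) and (8).

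Take $Z,\tilde Z\in E$, and put $W=Z-\tilde Z$ and $h=b-\tilde b$. Then $r-\tilde r=-Zh-W\tilde b$ and $z-\tilde z=Z'(r-\tilde r)+W'\tilde r$. Since $(z-\tilde z)'h\ge0$, (5) and (8) give
$$|Zh|^2\le\|W\|\big(|\tilde b||Zh|+|\tilde r||h|\big)\le2\|W\||Zh| .$$
Hence on $E$ the vector $b$ is $(4/\sqrt n)$-Lipschitz and $r$ is $3$-Lipschitz.

Split $E$ according to the sign vector $\sigma$ of the solution. Let $S$ be its support, $A=A^S$ and $P=P^S$. On each piece $b=A(Z'y-n\lambda(J')^{-1}\sigma)$. The derivatives in a direction $W$ are
$$\dot b=AW'r-AZ'Wb,\qquad\dot r=-(I-P)Wb-ZAW'r,$$
$$(ZA)^{\boldsymbol\cdot}=(I-P)WA-ZAW'ZA.\tag{12}$$
On $E_0$, for every $|S|\le k_0\le n/4$, we have
$$\|ZA\|\le\frac2{\sqrt n},\qquad\|A\|_{HS}\le\frac2{\sqrt n},\qquad\|ZA\|_{HS}^2=\operatorname{tr}A\le\frac{4|S|}n\le1.\tag{13}$$
The linear maps $W\mapsto M_1WM_2$ and $W\mapsto M_1W'M_2$ have Hilbert–Schmidt norm $\|M_1\|_{HS}\|M_2\|_{HS}$. This fact, together with (12) and (13), gives the values of $M$ used below.

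*Step 2: the traces $t_i=\operatorname{tr}(A^S\Gamma_i)$ are nearly constant.* Fix $|S|\le k_0$ and a unit vector $\psi\in\mathbb R^n$. Apply Lemma 3 on $E_0$ to $\Phi=\operatorname{diag}(\psi)ZA$, with $\ell=8/n$, $M=C/\sqrt n$ and $x=3n$. Here $\mathcal S(\Phi)=\psi'\kappa$, where
$$\kappa_i=P_{ii}-(1-P_{ii})t_i-m_i'AZ_i+Z_i'A\Gamma_iAZ_i .$$
Take a union bound over $S$ and over a $\frac12$-net of the unit sphere with at most $5^n$ points. Outside an event of probability $2e^{-n}$, we get $|\kappa|\le C$ on $E_0$ for all $|S|\le k_0$.

Since $|AZ_i|\le2/\sqrt n$, the last two terms of $\kappa_i$ form vectors of bounded norm, by (10). The first two terms equal $1-(1-P_{ii})(1+t_i)$. Also $|t_i|\le4\tau^2|S|/n$. Now let $S$ be the selected support and $\vartheta=1-\hat s/n$. Using (9), we obtain
$$\sum_i\big(1-\vartheta(1+t_i)\big)^2\le C,\qquad\max_i|1-\vartheta(1+t_i)|\le Cp/n.\tag{14}$$

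Fix $w=w_j$ and put $f_i=w'm_i$. We claim that
$$\sum_if_ir_i=\vartheta\sum_if_ir_i(1+t_i)+O(n\omega).\tag{15}$$
If $n\le p^2$, then $\max_i|f_i|\le C\sqrt L$ by (10), and the first bound in (14) gives an error of at most $C\sqrt L\,|r|$. If $n>p^2$, the second bound gives an error of at most $C(p/n)|f||r|\le C\sqrt n$. This proves (15).

*Step 3: two integrations by parts.* Apply Lemma 3 on $E$ with $x=L$ to $\Phi=rw'$ and to $\Phi=fb'$. In both cases $\ell\le C$ and $M\le C\sqrt n$. So $\mathcal S(\Phi)=O(n\omega)$ outside an event of probability $a/p$.

For $\Phi=rw'$, by (12), this reads
$$\sum_iw'(Z_i-m_i)r_i=-\sum_i(1-P_{ii})\,b'\Gamma_iw-\sum_ir_iZ_i'A\Gamma_iw+O(n\omega).$$
The last sum is at most $\tau^2|r|\|ZA\|_{HS}=O(\sqrt n)$ in absolute value. By (9), replacing $1-P_{ii}$ by $\vartheta$ costs $O(\sqrt n)$. The vectors $\Gamma_iw$ are independent and bounded, so (F3) gives $|\sum_i(\Gamma_i-\Sigma_i)w|\le Cn\omega$ outside an event of probability $a/p$. This is a bound in the Euclidean norm, so the dependence of $b$ on the data does not matter. Hence
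$$\sum_iw'(Z_i-m_i)r_i=-\vartheta\,b'\sum_i\Sigma_iw+O(n\omega).\tag{16}$$

For $\Phi=fb'$ we get
$$\sum_if_i(Z_i-m_i)'b=\sum_if_ir_it_i-\sum_if_i\,b'\Gamma_iAZ_i+O(n\omega).$$
The last sum is again $O(\sqrt n)$. Substitute $Z_i'b=y_i-r_i$ and use (15). This gives
$$\sum_if_ir_i=\vartheta\sum_if_i(y_i-m_i'b)+O(n\omega).\tag{17}$$

Adding (16) and (17) and using (11), we find
$$w'z/n=\vartheta\,w'(b^0-b)+O(\omega).$$
This is the $j$-th coordinate of the claim. A union bound over $j$ completes the proof. ∎

*Proof of Theorem 1(a) with $\lambda_0$ as in (2).* First suppose that $\omega$ exceeds a positive constant depending only on $\tau$. Lemma 1 then gives $|X'y|_\infty/n\le1/2+C\omega\le C\omega$. If $K$ is large, it follows that $\hat\theta=0$, and (a) follows from (6) and Lemma 1.

We may therefore assume $k_0\ge1$, so that $k_0\ge c_0n/(2L)$. Let $S$ be any subset of the selected support with $|S|\le k_0$. By (4), (5) and (8),
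$$|S|n^2\lambda^2=|X_S'r|^2\le4n\phi|r|^2\le\phi n^2 .$$
Thus $|S|\le\phi/\lambda^2\le n/(K^2L)$, which is less than $k_0$ for large $K$. Consequently $\hat s\le\phi/\lambda^2<k_0$, and Theorem 2 applies. Since $|\nabla Q(\hat\theta)|_\infty\le\lambda$ and $\hat s\le n/4$, we get
$$|\Delta|_\infty\le C\omega+\frac{2\lambda\hat s}n\le C\omega+\frac{2\phi}{n\lambda}\le(C+2\sqrt\phi)\,\omega\le\lambda_0 .\qquad∎$$

## D Results from Subsection 2.3: normal predictors

Let $X_1\sim N(0,H)$. Given $\mathcal G$, the first column of $Z$ is the fixed vector $u$, and the other entries are independent standard normal variables. In particular, $b^0$ is a multiple of $e_1$.

Let $\Pi$ be the projection on the span of $u$ and $y$. Consider any $b=\alpha e_1+v$ with $v\perp e_1$ and $\rho=|v|>0$. Put
$$\zeta=Zv/\rho,\qquad r=y-Zb=y-\alpha u-\rho\zeta,\qquad R=|r|^2,\qquad z=Z'r=z_0e_1+z_1v/\rho+z_\perp,$$
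where $z_\perp$ is orthogonal to $e_1$ and $v$. We have
$$u'r=z_0,\qquad y'r=R+\alpha z_0+\rho z_1.\tag{18}$$
So, given $\mathcal G$, the vector $\Pi r$ is a function of $(b,z,R)$. The same is true of
$$\Pi\zeta=\frac{y-\alpha u-\Pi r}\rho,\qquad t=|r-\Pi r|=\sqrt{R-|\Pi r|^2},\qquad x=|\zeta-\Pi\zeta|=\frac t\rho .$$
Define
$$c=\sqrt n\,x,\qquad\eta=z-z_0e_1+cv,\qquad\bar r=(\Pi r,\ t),\qquad\bar\zeta=(\Pi\zeta,\ \sqrt n-x).$$
Let $d$ be the distance from $\bar\zeta$ to the line spanned by $\bar r$.

Since $z_1=\zeta'r=(\Pi\zeta)'\Pi r-xt$, we have $\bar\zeta'\bar r=z_1+c\rho=v'\eta/\rho$. Also $|\bar r|^2=R$ and $|\bar\zeta|^2=|\zeta|^2+n-2c$. Therefore, with $\gamma=v'\eta/R$,
$$d=\Big|\bar\zeta-\frac\gamma\rho\,\bar r\Big|,\qquad|\zeta|^2+\frac{|z_\perp|^2}R=d^2+\frac{|\eta|^2}R+2c-n.\tag{19}$$

**Lemma 5.** Suppose that $\max(10,L)\le n\le p^2L/c_0$ and $\lambda\ge\omega$. Put $B=np/a$. With high probability, $\|Z\|\le B$ and the RankLasso solution satisfies either $\rho\le B^{-3}$ or
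$$d\le C\sqrt L\qquad\text{and}\qquad\max_j|w_j'\eta|\le C\sqrt{RL}.\tag{20}$$

*Proof.* The assumptions give $\log B\le CL$, so factors $B^C$ will be harmless. By Markov's inequality, $P(\|Z\|>B)\le np/B^2\le a$.

The vector $y$ takes at most $n^n$ values and satisfies $|y|\ge1/2$. The standard normal vector $u$ lies within $n^{-3}$ of a given line with probability at most $n^{-3(n-1)}$. By a union bound, with high probability
$$\mathrm{Gr}:=|u|^2|y|^2-(u'y)^2\ge n^{-6}/4 .$$
We condition on such a value of $\mathcal G$.

If $\|Z\|\le B$ and $\rho>B^{-3}$, then the solution lies in the region
$$\mathcal D=\big\{B^{-3}\le\rho\le|b|\le B,\quad B^{-2}\le R\le B,\quad|z|^2\le B^2R,\quad c\le B^2\big\}.$$
Indeed, $|b|\le|\hat\theta|_1\le1/(4\lambda)$ by (5), an active coordinate gives $n\lambda\le B\sqrt R$, and $x\le\|Z\|$.

*Step 1: the density for a fixed $b$.* For fixed $b$, the vector $r$ is $N(y-\alpha u,\rho^2I)$. Given $r$, the vector $z_\perp$ is $N(0,RI_{p-2})$. Use (18), and polar coordinates for $r-\Pi r$. It follows that $(z,R)$ has the density
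$$p_b(z,R)=\frac{\rho}{\sqrt{\mathrm{Gr}}}\cdot\frac{\pi^{n/2-1}t^{n-4}}{\Gamma(n/2-1)}\cdot\frac{e^{-|\zeta|^2/2}}{(2\pi\rho^2)^{n/2}}\cdot\frac{e^{-|z_\perp|^2/(2R)}}{(2\pi R)^{p/2-1}}$$
where $R>|\Pi r|^2$, and zero elsewhere. This function is continuous in $(b,z,R)$ on $\{\rho>0,\ R>0\}$. Substitute $t=\rho c/\sqrt n$, and use (19) and $\Gamma(n/2+1)\ge(n/2e)^{n/2}$. On $\mathcal D$ we obtain
$$p_b(z,R)\le B^C\,(e/n)^n\,c^{n-4}e^{-c}\,e^{-d^2/2}\,(2\pi R)^{-p/2}e^{-|\eta|^2/(2R)}.\tag{21}$$

*Step 2: the density of the solution.* Fix a sign vector $\sigma$ with support $S$ of size $k$, where $1\le k\le n$, and put $V=V_S$. Let $\mathcal M_\sigma$ be the set of pairs $(b,z)$ that satisfy (4) and $\operatorname{sign}(J^{-1}b)=\sigma$. It lies in the product of $V$ and a translate of $V^\perp$. We equip this $p$-dimensional affine space with Lebesgue measure.

On the product of this space with $\mathbb R$ consider the random map
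$$\Lambda(b,z,R)=\big(Z'(y-Zb)-z,\ |y-Zb|^2-R\big)\in\mathbb R^{p+1}.$$
Its derivative is block triangular. The absolute value of its Jacobian is $\det(Z_V'Z_V)$, where $Z_V$ is the restriction of $Z$ to $V$. A solution with sign vector $\sigma$ is a zero of $\Lambda$, and almost surely a nondegenerate one.

Let $\mathcal O$ be an open set with compact closure in $\{\rho>0,\ R>0\}$. If $\mathcal O$ contains a nondegenerate zero, then $\Lambda(\mathcal O)$ contains a ball around the origin. Let $\mathrm{vol}_\delta$ be the volume of a ball of radius $\delta$ in $\mathbb R^{p+1}$. By the area formula and Fatou's lemma, the probability that $\|Z\|\le B$ and the solution has sign vector $\sigma$ and lies in $\mathcal O$ is at most
$$\liminf_{\delta\to0}\frac1{\mathrm{vol}_\delta}\int_{\mathcal O}\mathbb E\big[\mathbb I(|\Lambda|<\delta,\ \|Z\|\le B)\det(Z_V'Z_V)\big].\tag{22}$$

To bound the determinant, fix $b\in V$ and put $V_0=V\cap\{e_1,v\}^\perp$. Since $b\notin V_0$, its dimension $l$ is $k-1$ or $k-2$. On $\{\|Z\|\le B\}$ we have $\det(Z_V'Z_V)\le B^4\det(Z_{V_0}'Z_{V_0})$.

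The matrix $Z_{V_0}$ is standard normal and independent of $r=y-Zb$. Given $r$ and $Z'r$, the matrix $Z_{V_0}'Z_{V_0}$ is distributed as $\mathcal W+hh'$. Here $\mathcal W$ is a standard $l\times l$ Wishart matrix with $n-1$ degrees of freedom, and $h$ is fixed with $|h|\le|Z'r|/|r|$. Write $(n)_k=n!/(n-k)!$. We have $\mathbb E\det\mathcal W=(n-1)_l$, and for $l\ge1$ the adjugate of $\mathcal W$ has mean $(n-1)_{l-1}I$. Therefore
$$\mathbb E\big[\det(Z_{V_0}'Z_{V_0})\mid r,\ Z'r\big]\le(n)_k\big(1+|Z'r|^2/|r|^2\big).$$

By continuity of $p_b$, (22) is at most $\int_{\mathcal O}B^4(n)_k(1+|z|^2/R)\,p_b(z,R)$. Outer regularity extends this bound to Borel sets. Now use (21) and $n!(e/n)^n\le e\sqrt n$. On $\mathcal D$, the law of the solution restricted to $\{\|Z\|\le B\}$ has a density bounded by
$$B^C\,\frac{c^{n-4}e^{-c}}{(n-k)!}\,e^{-d^2/2}\,(2\pi R)^{-p/2}e^{-|\eta|^2/(2R)}.\tag{23}$$
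In particular, we may assume $c>0$.

*Step 3: comparison with Gaussian densities.* Put $\mu=z_0+c\alpha$, so that $\eta=z+cb-\mu e_1$. Round $c,R,\mu$ up to multiples $\tilde c,\tilde R,\tilde\mu$ of $B^{-10}$. On $\mathcal D$ we have $|\mu|,|\eta|\le2B^3$, so at most $B^C$ grid points occur.

Put $\tilde\eta=z+\tilde cb-\tilde\mu e_1$. On $\mathcal D$,
$$|\tilde\eta-\eta|\le2B^{-9},\qquad|\tilde\eta|^2/\tilde R\le|\eta|^2/R+1,\qquad(\tilde R/R)^{p/2}\le2 .$$
Moreover, a Poisson probability is at most one, so
$$\frac{c^{n-4}e^{-c}}{(n-k)!}\le e\,\tilde c^{\,k-4}\,\frac{\tilde c^{\,n-k}e^{-\tilde c}}{(n-k)!}\le eB^{40}\tilde c^{\,k}.$$
Hence (23) is at most $B^Ce^{-d^2/2}f(b,z)$, where
$$f(b,z)=\tilde c^{\,k}(2\pi\tilde R)^{-p/2}e^{-|\tilde\eta|^2/(2\tilde R)}.$$

Now fix a grid point. The map $(b,z)\mapsto z+\tilde cb$ is injective on the union of all the sets $\mathcal M_\sigma$, by monotonicity of the subdifferential. Its Jacobian on $\mathcal M_\sigma$ is $\tilde c^{\,k}$. So the integral of $f$ over this whole union is at most one. For the same reason, its integral over the part where $\max_j|w_j'\tilde\eta|>s\tilde R^{1/2}$ is at most $2pe^{-s^2/2}$. No union bound over $\sigma$ is needed.

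Integrate over $R\le B$ and sum over the grid. Consider the event that $\|Z\|\le B$, $\rho>B^{-3}$, and either $d>s$ or $\max_j|w_j'\tilde\eta|>s\tilde R^{1/2}$. Its probability is at most $B^Ce^{-s^2/2}$. Taking $s=C\sqrt L$ with a large constant proves (20). ∎

*Proof of Theorem 1(a) for normal predictors.* Now $\lambda\ge\lambda_0=K\omega$. As in Section C, we may assume that $\omega$ is smaller than a suitable universal constant.

If $n>p^2L/c_0$, then $\hat s\le p\le k_0$ and $\hat s/n\le\omega$. By (5) and (8), $|H(\hat\theta-\theta^0)|_\infty\le|b|+|b^0|\le3/2$. So Theorem 2 gives $|\Delta|_\infty\le C\omega$.

Otherwise we work on the events of Lemmas 1 and 5. There $|u|^2/n=1+O(\omega)$ and $u'y/n=e_1'b^0+O(\omega)$.

Suppose first that $\rho\le B^{-3}$. Then $|\alpha||u|\le|Zb|+1$, so $|\alpha|\le C$. We have
$$z/n-b^0+b=(Z'y/n-b^0)-\alpha(Z'Z/n-I)e_1-(Z'Z/n-I)v .$$
The last vector has norm at most $B^2\rho\le\omega$. So (6) and Lemma 1 give $|\Delta|_\infty\le C\omega$.

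Suppose next that (20) holds. Since $\eta\perp e_1$, we have $v'\eta=b'\eta=\sum_j\hat\theta_jw_j'\eta$. By (5), $|\hat\theta|_1\le\sqrt R/(2\lambda\sqrt n)$. Hence, for large $K$,
$$|\gamma|\le C\omega/\lambda\le1/2.\tag{24}$$
By (19) and (20), both blocks of the vector $\bar\zeta-(\gamma/\rho)\bar r$ have norm at most $C\sqrt L$. This means that
$$(1+\gamma)c/n=1+O(\omega),\qquad|y-\alpha u-(1+\gamma)\Pi r|\le C\rho\sqrt L.\tag{25}$$
As $\omega$ is small, the first relation gives $x\ge\sqrt n/3$, and so $\rho=t/x\le3/2$. Take the inner product of the vector in the second relation with $u/n$. We get
$$(1+\gamma)z_0/n=u'y/n-\alpha|u|^2/n+O(\omega).$$
Since $|z_0|\le|u||r|\le n$, this shows that $|\alpha|\le C$. It follows that $(1+\gamma)z_0/n=e_1'b^0-\alpha+O(\omega)$.

Finally, recall that $z=z_0e_1-cv+\eta$ and that $b^0$ is a multiple of $e_1$. Using (20) and (25), for every $j$ we obtain
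$$(1+\gamma)\,w_j'z/n=(e_1'b^0-\alpha)\,w_j'e_1-w_j'v+O(\omega)=w_j'(b^0-b)+O(\omega).$$
By (4) and (24), $|\gamma w_j'z/n|\le|\gamma|\lambda\le C\omega$. So (6) gives $|\Delta|_\infty\le C\omega$. The constant does not depend on $K$, and we take $K\ge C$. ∎

## E Remaining results from Subsection 2.3

*Proof of Theorem 1(b) and (c).* We have $|\nabla Q(\hat\theta)|_\infty\le\lambda$, with equality if $\hat\theta\ne0$. So (b) follows from (a).

For (c), put $h=\hat\theta-\theta^0$. Proposition 1 gives $\theta^0_{T^c}=0$. If $\omega>1$, then $\hat\theta=0$, as shown in Section C, and so $h_{T^c}=0$. If $\omega\le1$, Lemma 1 gives $|\nabla Q(\theta^0)|_\infty\le\lambda_0$. The standard argument [24] then yields
$$0\le h'\big(\nabla Q(\hat\theta)-\nabla Q(\theta^0)\big)\le(\lambda+\lambda_0)|h_T|_1-(\lambda-\lambda_0)|h_{T^c}|_1 .$$
In both cases $|h_{T^c}|_1\le\xi|h_T|_1$. The claim follows from the definition of $F_q(\xi)$, part (b) and the inequality $\lambda+\lambda_0\le2\xi\lambda/(\xi+1)$. ∎

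*Proof of Corollary 1.* Theorem 1 gives $|\hat\theta-\theta^0|_\infty<\delta$. So $|\hat\theta_j|<\delta$ for $j\notin T$, and $|\hat\theta_j|>\delta$ whenever $|\theta_j^0|\ge2\delta$. ∎

*Proof of Corollary 2.* We apply the primal–dual witness argument [22] to (3). Let $\tilde\theta$ minimize (3) among vectors supported on $T$. Then $|H_{TT}(\tilde\theta-\theta^0)_T|_\infty\le\lambda+\lambda_0$. Hence, on $T^c$, the gradient of the smooth part of (3) at $\tilde\theta$ is bounded by $(1-\eta)(\lambda+\lambda_0)+\lambda_0\le\lambda$. So $\tilde\theta$ minimizes (3) over $\mathbb R^p$, and $\hat\theta=\tilde\theta$. ∎

## References

[1] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953.

[2] J.-M. Azaïs, M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[3] P. C. Bellec. Observable adjustments in single-index models for regularized M-estimators with bounded p/n. arXiv:2204.06990.

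[4] P. C. Bellec, C.-H. Zhang. De-biasing the Lasso with degrees-of-freedom adjustment. *Bernoulli* 28, 2022. arXiv:1902.08885.

[5] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 2000.

[6] M. Celentano, A. Montanari, Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* 51, 2023.

[7] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143, 2009.

[8] Z. Chen, J. Li, K. Tian, Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

[9] A. Javanmard, A. Montanari. Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory. *IEEE Trans. Inform. Theory* 60, 2014.

[10] G. Lecué, Z. Shang. Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.

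[11] K. Lounici. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Stat.* 2, 2008.

[12] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.

[13] M. Neykov, Q. Lin, J. S. Liu. Signed support recovery for single index models in high-dimensions. arXiv:1511.02270.

[14] M. Neykov, J. S. Liu, T. Cai. L1-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *J. Mach. Learn. Res.* 17, 2016.

[15] I. F. Pinelis, A. I. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory Probab. Appl.* 30, 1986.

[16] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, Springer, 1986.

[17] Y. Plan, R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory* 62, 2016.

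[18] W. Rejchel, M. Bogdan. Rank-based Lasso – efficient methods for high-dimensional robust model selection. *J. Mach. Learn. Res.* 21(244), 2020. Numbering follows arXiv:1905.05876.

[19] R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Stat.* 7, 2013.

[20] A. S. Üstünel, M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55, 2009.

[23] T. Wang, L. Zhu. A distribution-based LASSO for a general single-index model. *Sci. China Math.* 58, 2015.

[24] F. Ye, C.-H. Zhang. Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in $\ell_r$ balls. *J. Mach. Learn. Res.* 11, 2010.

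[25] Q. Zhou. Monte Carlo simulation for Lasso-type problems by estimator augmentation. *J. Amer. Statist. Assoc.* 109, 2014.

[26] L.-P. Zhu, L.-X. Zhu. Nonconcave penalized inverse regression in single-index models with high dimensional predictors. *J. Multivariate Anal.* 100, 2009.
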